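# The Range of Dynamic Exponents on Sub-Cayley Trees, and an Exact Exponent for Self-Avoiding Walks on a Fractal

Claude

*Autonomous unpublished manuscript*

Sokal and Thomas showed that random walk with inward drift on a sub-Cayley tree with $c_N\sim\mu^NN^{\gamma-1}$ vertices at level $N$ has autocorrelation time between $\langle N\rangle^2$ and $\langle N\rangle^{1+\gamma}$. We prove that, among such trees with $\mu>1$ and a given $\gamma\geqslant1$, the possible dynamic exponents are exactly $\max(2,\gamma)\leqslant z\leqslant1+\gamma$. All of them occur for one and the same sequence $c_N$. In particular, the upper bound is optimal. We also treat the Berretti–Sokal algorithm for self-avoiding walks started at the corner of the 3-simplex fractal lattice. There the exponential autocorrelation time and the integrated autocorrelation time of the length both have exponent $z=\log[(203-85\sqrt5)/2]/\log[(7-\sqrt5)/2]\approx2.151$, strictly between $2$ and $1+\gamma\approx2.321$.

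**KEY WORDS:** Markov chain; spectral gap; dynamic critical exponent; sub-Cayley tree; self-avoiding walk; fractal lattice.

## 1. INTRODUCTION

The cost of a Monte Carlo simulation near a critical point is governed by a dynamic critical exponent. Such exponents can seldom be computed, and one usually settles for inequalities relating them to static exponents. It is then natural to ask whether the gap between the upper and lower bounds comes from the proofs, or whether the static data really leave the dynamics undetermined.

We study this question for the Berretti–Sokal algorithm,$^{(1)}$ which samples self-avoiding walks (SAWs) of variable length $N$ by adding or removing one step at the free end. Berretti and Sokal argued that $N$ should behave diffusively, giving an autocorrelation time $\tau\sim\langle N\rangle^2$. Sokal and Thomas$^{(2)}$ regarded the algorithm as a random walk on a rooted tree that is *sub-Cayley*: the descendants of any vertex form a tree that embeds, root to root, in the whole tree. For such a tree with $c_N\sim\mu^NN^{\gamma-1}$ vertices at level $N$, they obtained

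$$\langle N\rangle^2\lesssim\tau\lesssim\langle N\rangle^{1+\gamma}\tag{1.1}$$

Lawler and Sokal$^{(3)}$ derived a weaker upper bound in a more general setting. Their examples show that $c_N$ alone gives no upper bound on general trees. Randall and Sinclair$^{(4)}$ later analyzed a variant with length-dependent activities. For the SAW itself, Sokal's review (ref. 5, Section 6.6.1) records the expectation that the exponent lies strictly between $2$ and $1+\gamma$; see also the unpublished work of Lawler and Sokal and of Duplantier cited in ref. 2. We know of no published determination of the range of exponents on sub-Cayley trees, nor of an exact SAW exponent strictly inside the interval (1.1).

Our first result (Theorem 3.1) settles how far (1.1) can be improved for sub-Cayley trees with $\mu>1$. Write $z=\lim\log\tau/\log\langle N\rangle$ when the limit exists. For each $\gamma\geqslant1$ the possible values are exactly

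$$\max(2,\gamma)\leqslant z\leqslant1+\gamma\tag{1.2}$$

They are all attained by trees having the same number of vertices at every level, with a growth factor $\mu$ that depends on $\gamma$. In these examples $\tau$ is within constant factors of $\langle N\rangle^z$, except at $\gamma=z=2$, where an extra logarithm is unavoidable. Thus the upper bound in (1.1) is optimal for every $\gamma$, and the lower bound is optimal precisely when $\gamma<2$.

Our second result (Theorem 4.1) concerns actual SAWs, on the 3-simplex lattice. This is a close relative of the Sierpiński gasket, and its static behavior was solved by Dhar.$^{(6,7)}$ For walks started at the corner we prove that $\tau$ is within constant factors of $\langle N\rangle^z$, where

$$z=\frac{\log[(203-85\sqrt5)/2]}{\log[(7-\sqrt5)/2]}\approx2.151,\qquad 2<z<1+\gamma\approx2.321\tag{1.3}$$

Here $\gamma$ is the exponent of the generating function of walks from the corner. The integrated autocorrelation time of $N$ has the same exponent, so the diffusive prediction fails even for the observable that suggested it. The 3-simplex lattice is not homogeneous, and we do not claim that its tree of SAWs is sub-Cayley. It does satisfy a weaker condition, (2.3) below, which suffices for the upper bound in (1.1). Neither theorem determines the exponent for SAWs on $\mathbf Z^d$.

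Both proofs express $\tau$, up to constants, through a second moment of the weight of the descendants of a vertex. This expression comes from the known theory of Hardy inequalities on trees.$^{(8,9)}$ The new ingredients are a sub-Cayley tree, built from record success runs, on which this moment is as small as possible, and an exact recursion for the corresponding moment on the fractal.

## 2. PRELIMINARIES

Let $T$ be an infinite tree with root $\mathbf 0$, in which each vertex has at most $M_c$ children. Write $|x|$ for the level of $x$, and $y\succcurlyeq x$ if $y$ is a descendant of $x$ (possibly $x$ itself). The descendants of $x$ form a tree $T_x$ rooted at $x$. Let $c_N$ be the number of vertices at level $N$, and put $\mu=\limsup c_N^{1/N}$. We assume throughout that $\mu>1$. For $0<\beta<\beta_c\equiv1/\mu$ define

$$Z_x=\sum_{y\succcurlyeq x}\beta^{|y|-|x|},\qquad Z=Z_{\mathbf 0},\qquad\pi(x)=\beta^{|x|}/Z,\qquad L=(1-\beta\mu)^{-1}$$

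Angle brackets denote expectation under $\pi$, with $N=|x|$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote bounds up to positive constants. These are uniform in $\beta$ near $\beta_c$, and in any vertices and integer indices that appear.

Fix $M\geqslant1+M_c$. The random walk $P$ moves to the parent with probability $1/M$, moves to each child with probability $\beta/M$, and otherwise stays where it is. It is reversible with respect to $\pi$. Put $\nabla f(x)=f(x)-f(\text{parent of }x)$ and $\nabla f(\mathbf 0)=0$, and write $\|\phi\|^2=\sum_x\beta^{|x|}\phi(x)^2$. Then

$$(f,(I-P)f)_{l^2(\pi)}=\|\nabla f\|^2/(MZ)\tag{2.1}$$

We define $\tau$ to be the inverse spectral gap:

$$\tau=M\sup_f\frac{Z\operatorname{Var}_\pi f}{\|\nabla f\|^2}\tag{2.2}$$

When $\tau>1$, it differs by at most 1 from the time $\tau'_{\exp}$ of ref. 2. The holding probabilities are bounded below, so $\tau'_{\exp}$ equals the exponential autocorrelation time whenever it is large. The integrated autocorrelation time of the length is

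$$\tau_{{\rm int},N}=\frac{(f,(I-P)^{-1}f)_{l^2(\pi)}}{\operatorname{Var}_\pi f}-\frac12,\qquad f(x)=|x|-\langle N\rangle$$

Clearly $\tau_{{\rm int},N}\leqslant\tau$. The parameter $M$ only sets the unit of time.

A sub-Cayley tree satisfies $Z_x\leqslant Z$. We shall also use the weaker condition

$$\sup_xZ_x\lesssim Z\tag{2.3}$$

**Lemma 2.1.** If $Z\asymp L^\gamma$ with $\gamma>0$, then $\langle N\rangle\asymp L$ and $\langle N^2\rangle\lesssim L^2$. Moreover, $\pi(N>\delta L)\geqslant1/2$ for some constant $\delta>0$ and all $\beta$ near $\beta_c$.

*Proof.* We use $\langle(\beta'/\beta)^N\rangle=Z(\beta')/Z(\beta)$. Choosing $\beta'$ so that $L$ is doubled gives $\langle(1+1/(2L))^N\rangle\lesssim1$, which proves the upper bounds. Choosing $\beta'$ so that $L$ is divided by a large constant $K$ gives $\langle(1-K/L)^N\rangle\leqslant1/4$. Now take $\delta$ so small that $(1-K/L)^{\delta L}\geqslant1/2$ for large $L$. ∎

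The quantity that controls $\tau$ is

$$Y(x)=\frac1{Z_x}\sum_{y\succcurlyeq x}\beta^{|y|-|x|}Z_y^2,\qquad Y=\sup_xY(x)\tag{2.4}$$

The next proposition is the tree condition of Arcozzi, Rochberg, and Sawyer,$^{(9)}$ together with a short argument to remove the boundary condition at the root. For the use of Hardy inequalities to estimate spectral gaps, see Miclo.$^{(10)}$ We include a proof.

**Proposition 2.2.** One always has $\tau\leqslant4MY$. If (2.3) holds, then $\tau\asymp Y$.

*Proof.* Put $w(x)=\beta^{|x|}$, $W(x)=w(x)Z_x$, and $\alpha(x)=W(x)^2/w(x)$. Regard $w$ and $\alpha$ as measures, so that $w(T_x)=W(x)$ and $\alpha(T_x)=Y(x)W(x)$. Let $(\mathcal I\phi)(x)=\sum_{y\preccurlyeq x}\phi(y)$.

For $h\geqslant0$, let $\bar h(y)$ be the $w$-average of $h$ on $T_y$, and let $h^*(x)=\max_{y\preccurlyeq x}\bar h(y)$. The set $\{h^*>r\}$ is a disjoint union of subtrees $T_y$ and contains $\{\bar h>r\}$. Hence $\alpha\{\bar h>r\}\leqslant Yw\{h^*>r\}$. Integrating against $2r\,dr$ and applying Doob's maximal inequality, we get

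$$\sum_y\alpha(y)\bar h(y)^2\leqslant Y\|h^*\|^2\leqslant4Y\|h\|^2$$

So for $\phi\geqslant0$ the Schwarz inequality gives

$$\sum_xw(x)h(x)(\mathcal I\phi)(x)=\sum_y\phi(y)W(y)\bar h(y)\leqslant2Y^{1/2}\|\phi\|\,\|h\|$$

Therefore $Z\operatorname{Var}_\pi f\leqslant\|f-f(\mathbf 0)\|^2=\|\mathcal I\nabla f\|^2\leqslant4Y\|\nabla f\|^2$. This proves the upper bound.

For the lower bound, take $x\neq\mathbf 0$ and a finite set $F\subset T_x$. Let $g=\mathcal I\phi$, where $\phi(y)=Z_y\mathbf 1_F(y)$. Then $g$ vanishes outside $T_x$, and $\|\nabla g\|^2=\sum_yw(y)g(y)=\alpha(F)$. By the Schwarz inequality,

$$Z\operatorname{Var}_\pi g\geqslant\alpha(F)^2\,[W(x)^{-1}-Z^{-1}]$$

Letting $F\uparrow T_x$ gives $\tau\geqslant M[1-\pi(T_x)]Y(x)$. Under (2.3) we have $\pi(T_x)\lesssim\mu^{-|x|}$. Thus, with $Y_k=\sup_{|x|\geqslant k}Y(x)$, there is a fixed $k_0$ such that $\tau\geqslant MY_{k_0}/2$.

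Finally, summing over the children $x'$ of $x$,

$$Y(x)=Z_x+\sum_{x'}\frac{W(x')}{W(x)}Y(x'),\qquad Z_x\leqslant1+\sum_{x'}Z_{x'}\leqslant1+\sum_{x'}Y(x')$$

Hence $Y_k\leqslant(M_c+2)Y_{k+1}$, and so $Y=Y_0\lesssim Y_{k_0}$. ∎

**Lemma 2.3.** If $\tau<\infty$, then

$$\tau_{{\rm int},N}+\frac12\geqslant M\,\frac{\langle N\rangle^2}{\langle N^2\rangle}\sum_{|y|\geqslant2\langle N\rangle}\pi(y)Z_y^2\tag{2.5}$$

*Proof.* Define $g$ as in the preceding proof, now for a finite set $F\subset\{y:|y|\geqslant2\langle N\rangle\}$. With $f(x)=|x|-\langle N\rangle$ we have $(f,g)\geqslant\langle N\rangle\alpha(F)/Z$. By (2.1), $(g,(I-P)g)=\alpha(F)/(MZ)$. Apply $(f,g)^2\leqslant(f,(I-P)^{-1}f)\,(g,(I-P)g)$ and let $F$ increase. ∎

**Remark.** The upper bound of Sokal and Thomas persists under (2.3). For $K>1$ the Schwarz inequality gives

$$[f(x)-f(\mathbf 0)]^2\leqslant\frac K{K-1}\sum_{y\preccurlyeq x}K^{|x|-|y|}\,\nabla f(y)^2$$

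Summing against $\beta^{|x|}$ yields $\tau\leqslant MK(K-1)^{-1}\sup_yZ_y(\beta K)$. Choose $K$ so that passing from $\beta$ to $\beta K$ doubles $L$. Then (2.3) and $Z\asymp L^\gamma$ imply

$$\tau\lesssim L^{1+\gamma}\tag{2.6}$$

## 3. THE POSSIBLE EXPONENTS ON A SUB-CAYLEY TREE

For $t\geqslant0$ put $\sigma_t(L)=\sum_{1\leqslant n\leqslant L}(L/n)^t$. Then

$$\Phi_\gamma(L)\equiv L\,\sigma_{\gamma-1}(L)\asymp\begin{cases}L^2&\text{if }1\leqslant\gamma<2\\L^2\log L&\text{if }\gamma=2\\L^\gamma&\text{if }\gamma>2\end{cases}\tag{3.1}$$

**Theorem 3.1.** Let $\gamma\geqslant1$.

(a) Every sub-Cayley tree with $\mu>1$ and $c_N\asymp\mu^NN^{\gamma-1}$ satisfies

$$\Phi_\gamma(\langle N\rangle)\lesssim\tau\lesssim\langle N\rangle^{1+\gamma}$$

(b) There are constants $\mu>1$ and $A$, depending only on $\gamma$, with the following property. Among the sub-Cayley trees with

$$c_N=\lfloor A\mu^NN^{\gamma-1}\rfloor\qquad\text{for all }N\geqslant1\tag{3.2}$$

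there is one with $\tau\asymp\Phi_\gamma(\langle N\rangle)$, and for every $z$ with $\max(2,\gamma)<z\leqslant1+\gamma$ there is one with $\tau\asymp\langle N\rangle^z$.

The upper bound in (a) is the theorem of Sokal and Thomas. The lower bound is a cutset estimate in the manner of Nash-Williams.$^{(11)}$

The main work is in (b). We isolate four counting estimates that control $Y$ and are preserved by products of trees (Lemma 3.1). We then construct two families of trees. One family raises $\gamma$ and $z$ by equal amounts (Lemma 3.2). The other raises $\gamma$ while keeping $z$ as small as part (a) allows (Lemma 3.3). Products of these give all the exponents, and adding leaves produces the exact sequence (3.2) (Lemma 3.4).

*Proof of Theorem 3.1(a).* We have $Z\asymp L^\gamma$, so Lemma 2.1 and (2.6) give the upper bound. Next, $\sum_{|y|=n}\beta^nZ_y=Z\,\pi(N\geqslant n)$. The Schwarz inequality on each level therefore gives

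$$Y(\mathbf 0)\geqslant Z\sum_n\frac{\pi(N\geqslant n)^2}{c_n\beta^n}\gtrsim L^\gamma\sum_{1\leqslant n\leqslant\delta L}n^{1-\gamma}\asymp\Phi_\gamma(L)$$

Now apply Proposition 2.2. ∎

Let $T_x(n)$ be the set of descendants of $x$ at level $|x|+n$, and define

$$a_n(x)=\mu^{-n}\,\#T_x(n),\qquad b_{n,k,l}(x)=\mu^{-n}\sum_{y\in T_x(n)}a_k(y)\,a_l(y)$$

For $s,t\geqslant0$, we say that a sub-Cayley tree has *type* $(s,t)$ if

$$a_n(\mathbf 0)\asymp(n+1)^{s+t}\tag{3.3a}$$

$$a_n(x)\lesssim\Big(\frac{n+1}{k+1}\Big)^{s+t}a_k(x)\qquad\text{for }k\leqslant n\tag{3.3b}$$

$$b_{n,k,l}(x)\lesssim(k+1)^s\Big(1+\frac k{n+1}\Big)^ta_{n+l}(x)\tag{3.3c}$$

$$b_{n,k,l}(\mathbf 0)\gtrsim(k+1)^s(l+1)^s(n+1)^t\tag{3.3d}$$

The *product* of two rooted trees has as vertices the pairs $(x,x')$ with $|x|=|x'|$, and the children of a pair are the pairs of children. A product of sub-Cayley trees is sub-Cayley. The quantities $\mu$, $a_n$, and $b_{n,k,l}$ multiply, so types add under products.

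**Lemma 3.1.** A tree of type $(s,t)$ satisfies $L^{2+s}\lesssim Y\lesssim L^{1+s}\sigma_t(L)$.

*Proof.* With $\rho=\beta\mu=1-1/L$,

$$Z_x=\sum_j\rho^ja_j(x),\qquad Z_xY(x)=\sum_{n,k,l}\rho^{n+k+l}\,b_{n,k,l}(x)$$

At the root, (3.3a) and (3.3d) give $Z\asymp L^{1+s+t}$ and $ZY(\mathbf 0)\gtrsim L^{3+2s+t}$. This proves the lower bound.

For the upper bound, insert (3.3c), sum over $k$, and put $j=n+l$:

$$\begin{aligned}Z_xY(x)&\lesssim L^{1+s}\sum_j\rho^ja_j(x)\sum_{n=0}^j\Big[1+\Big(\frac L{n+1}\Big)^t\Big]\\&\leqslant L^{1+s}\sum_j\rho^ja_j(x)\,[2(j+1)+\sigma_t(L)]\end{aligned}$$

Since $\sigma_t(L)\gtrsim L$, it remains to show that $\sum_j(j+1)\rho^ja_j(x)\lesssim LZ_x$. This is immediate for the terms $j\leqslant L$. For $j>L$, average (3.3b) over $k\in[L/2,L]$ to get $a_j(x)\lesssim(j/L)^{s+t}Z_x/L$, and sum over $j$. ∎

The first family is a tree version of the comb, on which excursions into the teeth slow the diffusion along the spine.$^{(12)}$

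**Lemma 3.2.** For each $s\in[0,1/2]$ there is a tree of type $(s,0)$ with $\mu=4$. The constants in (3.3) are independent of $s$.

*Proof.* For $i\geqslant1$, let $\theta_i$ be the least integer power of 4 that is at least $\max(4^{1-i},\,s\,i^{s-1})$. Successive values of this maximum have ratio in $[1/4,1]$. Hence $\theta_1=1$ and $\theta_{i+1}/\theta_i\in\{1/4,1\}$.

The root is a *spine* vertex. Each spine vertex has four spine children and one *tooth* child of depth 1. A tooth vertex of depth $i$ has $4\theta_{i+1}/\theta_i$ children, which are tooth vertices of depth $i+1$. If $x$ is a spine vertex, then $T_x$ is isomorphic to $T$. If $x$ is a tooth vertex, then $T_x$ embeds in the 4-ary spine. So $T$ is sub-Cayley.

Since $(n+1)^s-1\leqslant s\sum_{i=1}^ni^{s-1}\leqslant(n+1)^s$, every spine vertex has

$$a_n(x)=1+\tfrac14\sum_{i=1}^n\theta_i\asymp(n+1)^s$$

A tooth vertex of depth $i$ has $a_n(x)=\theta_{i+n}/\theta_i$, which is nonincreasing in $n$. This proves (3.3a) and (3.3b). The bound $a_k(y)\leqslant a_k(\mathbf 0)$ and the identity $\mu^{-n}\sum_{y\in T_x(n)}a_l(y)=a_{n+l}(x)$ give (3.3c). Keeping only the $4^n$ spine vertices of level $n$ gives (3.3d). ∎

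In the second family, a path from the root encodes a sequence of coin tosses, and extra branching occurs when a run of successes sets a new record. A longer history makes records harder to set, which gives the sub-Cayley property. Moreover, most histories of a given length hold nearly the same record, which keeps the second moment small.

**Lemma 3.3.** For each $t\in[0,1/2]$ there is a tree of type $(0,t)$ with $\mu=4$. The constants in (3.3) are independent of $t$.

*Proof.* Let $\varphi(r)=2^{\lfloor2tr\rfloor}$, so that $\varphi(r)\asymp4^{tr}$ and $\varphi(r+1)/\varphi(r)\in\{1,2\}$. Each vertex carries a label, either $*$ or a pair of integers $(j,r)$ with $0\leqslant j\leqslant r$. The root has label $*$. The rules are:

1. A vertex $*$ has two children $*$ and three children $(0,0)$.
2. A vertex $(j,r)$ has three *failure* children $(0,r)$.
3. If $j<r$, it also has one *success* child $(j+1,r)$. If $j=r$, it has $\varphi(r+1)/\varphi(r)$ success children $(r+1,r+1)$.

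*The sub-Cayley property.* Say that $(j,r)$ is dominated by $*$, and also by $(j,r')$ whenever $j\leqslant r'\leqslant r$. In either case the children of the dominated vertex can be mapped injectively to dominating children of the other vertex, as we now check.

For domination by $*$, send the failure children to the three children $(0,0)$, and the at most two success children to children $*$. For domination by $(j,r')$, send failure children to failure children. If $j<r$, send the success child $(j+1,r)$ to a child $(j+1,\max(r',j+1))$. If $j=r$, the two labels coincide. Proceeding level by level, we embed every $T_x$ in $T$.

*Counting below a vertex $(j,r)$.* Consider independent trials with success probability $1/4$. Let $(J_n,R_n)$ be the label reached from $(j,r)$ after $n$ trials. A sequence of $n$ outcomes with $i$ failures corresponds to $3^i\varphi(R_n)/\varphi(r)$ vertices. Therefore

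$$a_n(j,r)=\frac{E\,\varphi(R_n)}{\varphi(r)},\qquad b_{n,k,l}(j,r)=\frac{E[a_k(J_n,R_n)\,\varphi(R_{n+l})]}{\varphi(r)}\tag{3.4}$$

If $R_n\geqslant r+i$ with $i\geqslant1$, then either the first $i$ trials are successes, or some $r+i$ consecutive trials among the first $n$ are successes. This has probability at most $4^{-i}u$, where $u=1+n4^{-r}$. Thus

$$E\,2^{R_n-r}\leqslant\sum_{i\geqslant0}2^i\min(1,4^{-i}u)\lesssim u^{1/2}$$

Let $R_n^0\leqslant R_n$ be the longest success run within the first $n$ trials. The mean waiting time for $i+1$ consecutive successes is $4+\dots+4^{i+1}\leqslant8\cdot4^i$. By Markov's inequality, $\operatorname{Prob}(R_n^0\leqslant i)\leqslant8\cdot4^i/(n+1)$. Thus

$$E\,2^{-R_n^0}\leqslant\sum_{i\geqslant0}2^{-i}\min\Big(1,\frac{8\cdot4^i}{n+1}\Big)\lesssim(n+1)^{-1/2}$$

Since $2t\leqslant1$, Jensen's inequality now gives

$$E\,4^{t(R_n-r)}\lesssim u^t,\qquad E\,4^{-tR_n^0}\lesssim(n+1)^{-t},\qquad E\,4^{tR_n^0}\gtrsim(n+1)^t\tag{3.5}$$

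As $R_n\geqslant\max(r,R_n^0)$, we conclude that

$$a_n(j,r)\asymp(1+n4^{-r})^t\tag{3.6}$$

This proves (3.3b) at $(j,r)$.

It also gives $a_k(J_n,R_n)\lesssim1+(k+1)^t4^{-tR_n^0}$. The right side is a decreasing function of the set of successful trials, whereas $\varphi(R_{n+l})$ is an increasing function. By Harris' inequality,$^{(13)}$ an increasing and a decreasing function of independent variables have nonpositive covariance. So (3.4) and (3.5) yield

$$b_{n,k,l}(j,r)\lesssim\Big[1+\Big(\frac{k+1}{n+1}\Big)^t\Big]a_{n+l}(j,r)$$

This proves (3.3c) at $(j,r)$.

*Counting below a vertex $*$.* Classify paths by the number $i$ of initial steps to vertices $*$. This gives

$$a_n(*)=2^{-n}+\tfrac34\sum_{i=0}^{n-1}2^{-i}a_{n-1-i}(0,0)\asymp(n+1)^t$$

$$b_{n,k,l}(*)=2^{-n}a_k(*)\,a_l(*)+\tfrac34\sum_{i=0}^{n-1}2^{-i}\,b_{n-1-i,k,l}(0,0)$$

The first line proves (3.3a) and (3.3b). In the second line, put $v=1+k/(n+1)$, and use $k+1\leqslant(n+1)v$ and $1+k/(n-i)\leqslant(i+2)v$. We obtain

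$$b_{n,k,l}(*)\lesssim v^t(n+l+1)^t\Big[2^{-n}(n+1)^t+\sum_{i\geqslant0}2^{-i}(i+2)^t\Big]$$

which is (3.3c). Finally, $a_k(y)\gtrsim1$ at every vertex, so $b_{n,k,l}(*)\gtrsim a_n(*)$. This is (3.3d). ∎

**Lemma 3.4.** Let $T$ be a sub-Cayley tree with level sizes $c'_N\asymp\mu^N(N+1)^{\gamma-1}$. Then there is a sub-Cayley tree $\tilde T$ that satisfies (3.2) and has $\tilde Y\asymp Y$. The number $A$ can be chosen to depend only on $\mu$, $\gamma$, and the constants in the hypothesis.

*Proof.* Fix a large integer $p$. Let $T^+$ be $T$ with $p$ leaves attached to every vertex. This tree is sub-Cayley. Give the root of $T^+$ another $p$ children, each of which is the root of a new copy of $T$. Level $N\geqslant1$ now has $c'_N+2pc'_{N-1}$ vertices.

We allow ourselves to attach up to $p$ leaves to each vertex of the new copies, and any number of leaves to the root. At level $N\geqslant2$ this adds any desired number of vertices between $0$ and $p^2c'_{N-2}$. At level 1 it adds any desired number. For $p$ large, we can therefore achieve (3.2) with $A=p^{3/2}$. Call the result $\tilde T$. The descendant tree of each nonroot vertex embeds in $T^+$, which is a rooted subtree of $\tilde T$. Hence $\tilde T$ is sub-Cayley.

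Write $S_x=Z_xY(x)$, so that $S_x\geqslant Z_x^2$. At a nonroot vertex of $\tilde T$ that is a copy of $x\in T$,

$$Z_x\leqslant\tilde Z_x\leqslant(1+p)Z_x,\qquad S_x\leqslant\tilde S_x\leqslant(1+p)^2S_x+pZ_x$$

So $\tilde Y(x)\asymp Y(x)$, and every vertex of $T$ has such a copy. At an added leaf, $\tilde Y(x)=1$. At the root, $\tilde Z\asymp Z$ and $\tilde S_{\mathbf 0}=\tilde Z^2+\beta\sum_{|x|=1}\tilde S_x\lesssim S_{\mathbf 0}$. ∎

*Completion of the Proof of Theorem 3.1.* Let $d=\lceil2\gamma\rceil$, and let $s,t\geqslant0$ satisfy $s+t=\gamma-1$. Take the product of $d$ trees of type $(s/d,0)$ and $d$ trees of type $(0,t/d)$. It has type $(s,t)$ and $\mu=16^d$, with constants depending only on $\gamma$. Apply Lemma 3.4. By Lemma 3.1 and Proposition 2.2, we obtain a sub-Cayley tree satisfying (3.2), with $A$ independent of $s$ and $t$, for which

$$L^{2+s}\lesssim\tau\lesssim L^{1+s}\sigma_t(L)$$

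If $\max(2,\gamma)<z\leqslant1+\gamma$, take $s=z-2$ and $t=1+\gamma-z<1$. Both bounds are then of order $L^z$. If instead we take $s=0$ and $t=\gamma-1$, the upper bound is $\Phi_\gamma(L)$, and part (a) supplies the matching lower bound. In all cases $L\asymp\langle N\rangle$ by Lemma 2.1. ∎

## 4. THE EXACT EXPONENT ON THE 3-SIMPLEX LATTICE, BY RENORMALIZATION

A *cell of order* 0 is a site with three half-edges, which we call *ports*. A cell of order $n+1$ consists of three cells of order $n$, numbered 1, 2, 3. Each pair of subcells is joined by an edge that uses one port of each. The remaining port of subcell $i$ is port $i$ of the new cell. Every permutation of the three ports is induced by a symmetry of the cell.

The 3-simplex lattice is the union of an increasing sequence of cells, each of which is subcell 1 of the next, with a common port 1. The site carrying this dangling port is the *corner*. For each $n$, the cells of order $n$ partition the lattice.

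Let $T$ be the tree of SAWs starting at the corner, the children of a walk being its one-step extensions. Then $P$ is the Berretti–Sokal algorithm. Define

$$\lambda=\frac{7-\sqrt5}2\approx2.382,\qquad\kappa=\frac{13-3\sqrt5}2\approx3.146,\qquad\Lambda=11-4\sqrt5\approx2.056$$

**Theorem 4.1.** For SAWs started at the corner of the 3-simplex lattice, $\beta_c=(\sqrt5-1)/2$ and condition (2.3) holds. As $\beta\uparrow\beta_c$,

$$Z\asymp\langle N\rangle^\gamma,\qquad\tau\asymp\tau_{{\rm int},N}\asymp\langle N\rangle^z$$

where

$$\gamma=\frac{\log\kappa}{\log\lambda},\qquad z=\frac{\log(\kappa\Lambda)}{\log\lambda}\tag{4.1}$$

Here $\kappa\Lambda=(203-85\sqrt5)/2\approx6.467$. Since this exceeds $\lambda^2\approx5.674$, and since $\Lambda<\lambda$, we have $2<z<1+\gamma$.

The values of $\beta_c$, $\lambda$, and $\kappa$ are Dhar's.$^{(6,7)}$ His exponent $\gamma\approx1.375$ differs from ours because it refers to an average over starting sites. The strict inequalities hold for either value. The new eigenvalue $\Lambda$ governs the second moment of the weight with which a walk can escape from a cell (Lemmas 4.1 and 4.2). These escape weights control $Z_x$ (Lemma 4.3). We use them to bound $Y(x)$ uniformly in the initial walk $x$ (Lemma 4.4), and then to obtain a matching lower bound in (2.5) (Lemma 4.5).

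Inside a cell, give each SAW the weight $\operatorname{wt}=\beta^{\text{number of sites}}$. A walk *from port $i$* starts at the site carrying that port. A *crossing* is a walk from one specified port to another. In a cell of order $n$, define the following total weights:

- $B_n$, for crossings from port 1 to port 2;
- $A_n$, for all walks from port 1;
- $C_n$, for disjoint pairs consisting of a walk from port 1 and a crossing from port 2 to port 3.

Then $A_0=B_0=\beta$ and $C_0=0$. Listing the subcells visited gives Dhar's recursions [ref. 7, Eqs. (7)–(9)], in which $B=B_n$:

$$B_{n+1}=B^2+B^3,\qquad\begin{pmatrix}A_{n+1}\\C_{n+1}\end{pmatrix}=\begin{pmatrix}1+2B+2B^2&2B^2\\B^2&3B^2\end{pmatrix}\begin{pmatrix}A_n\\C_n\end{pmatrix}\tag{4.2}$$

Let $\eta$ be a walk from port 1 in a cell of order $n$. Its *escape weights* $u(\eta)$ and $v(\eta)$ are the total weights of the ways of prolonging $\eta$ to a crossing that ends at port 2 and at port 3, respectively. Only added sites are weighted, so an empty prolongation has weight 1. Put

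$$U_n=\sum_\eta\operatorname{wt}(\eta)\,u(\eta)^2=\sum_\eta\operatorname{wt}(\eta)\,v(\eta)^2,\qquad V_n=\sum_\eta\operatorname{wt}(\eta)\,u(\eta)v(\eta)$$

Thus $U_0=V_0=\beta$.

**Lemma 4.1.** With $B=B_n$,

$$\begin{pmatrix}U_{n+1}\\V_{n+1}\end{pmatrix}=\begin{pmatrix}B+2B^2+B^3+B^4&2B^3\\2B^3&3B^2+B^4\end{pmatrix}\begin{pmatrix}U_n\\V_n\end{pmatrix}\tag{4.3}$$

*Proof.* A walk that reenters a subcell it has already crossed uses the last port of that subcell, and cannot leave it again. So a walk from port 1 that returns to subcell 1 has both escape weights zero. The remaining possibilities are listed below. Here $(u,v)$ are the escape weights of the final piece within its own subcell, and $(u',v')$ are those of the whole walk.

| Subcells visited | Weight of completed crossings | $(u',v')$ |
|---|---|---|
| 1 | $1$ | $(Bu+B^2v,\ B^2u+Bv)$ |
| 1, 2 | $B$ | $(u,\ Bv)$ |
| 1, 3 | $B$ | $(Bu,\ v)$ |
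| 1, 3, 2 | $B^2$ | $(u,\ 0)$ |
| 1, 2, 3 | $B^2$ | $(0,\ v)$ |

In the first row, $u$ and $v$ refer to the edges leading to subcells 2 and 3. Port 2 is reached by crossing subcell 2, or by crossing subcells 3 and 2. In the second and fourth rows, $u$ refers to port 2 itself. The other exit leads to the unvisited subcell 3 in the second row, and to the already crossed subcell 1 in the fourth. The third and fifth rows are the mirror images of these. Summing over the rows,

$$\begin{aligned}U_{n+1}&=[(B^2+B^4)U_n+2B^3V_n]+BU_n+B^3U_n+B^2U_n\\V_{n+1}&=[2B^3U_n+(B^2+B^4)V_n]+2B^2V_n\end{aligned}$$

which is (4.3). ∎

Set $\beta_c=(\sqrt5-1)/2$, so that $\beta_c+\beta_c^2=1$, and put $L=(1-\beta/\beta_c)^{-1}$. Lemma 4.3 will confirm that this agrees with the notation of Section 2. Assume $2/5<\beta<\beta_c$. Then $B_n$ decreases to 0. Let $m$ be the first index with $B_m\leqslant2/5$. Note that $B_n>1/5$ for all $n\leqslant m$.

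**Lemma 4.2.** We have $\lambda^m\asymp L$. For $0\leqslant n\leqslant m$, we have $A_n\asymp\kappa^n$ and $U_n\asymp V_n\asymp\Lambda^n$.

*Proof.* Let $\varepsilon_n=\beta_c-B_n$. By the mean value theorem,

$$2B_n+3B_n^2\leqslant\varepsilon_{n+1}/\varepsilon_n\leqslant2\beta_c+3\beta_c^2=\lambda$$

For $n<m$ the left side exceeds $5/4$. Hence $\sum_{n\leqslant m}\varepsilon_n\lesssim1$, and

$$\prod_{n<m}(B_n/\beta_c)\asymp1\tag{4.4}$$

The left side is also at least $(B_n/\beta_c)^2\lambda$, so $\varepsilon_m\asymp\lambda^m\varepsilon_0$. Since $\varepsilon_m\asymp1$ and $\varepsilon_0=\beta_c/L$, this proves the first claim.

Each matrix entry in (4.2) and (4.3) is at most its value at $B=\beta_c$, and at least $(B_n/\beta_c)^4$ times that value. By (4.4), we may replace the matrices by their values at $\beta_c$, at the cost of a bounded factor. These values are

$$\begin{pmatrix}3&2\beta_c^2\\\beta_c^2&3\beta_c^2\end{pmatrix},\qquad4\beta_c^2\begin{pmatrix}1&0\\0&1\end{pmatrix}+\beta_c^3\begin{pmatrix}1&2\\2&-1\end{pmatrix}$$

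Both have strictly positive entries. The first has eigenvalues $1$ and $2+3\beta_c^2=\kappa$. The second has largest eigenvalue $4\beta_c^2+\sqrt5\,\beta_c^3=\Lambda$. The Perron–Frobenius theorem completes the proof. ∎

Regard each walk $x\in T$ as having entered the lattice through the dangling port. Let $\Delta_n(x)$ be the cell of order $n$ containing its endpoint. Then $x$ uses one or three ports of $\Delta_n(x)$, and zero or two ports of every other cell of order $n$.

If $x$ uses one port of $\Delta_n(x)$, its part in that cell is a walk $\eta$ from that port, and we put $e_n(x)=u(\eta)+v(\eta)$. If it uses three ports, we put $e_n(x)=0$. The table above and the inequality $B_n+B_n^2\leqslant1$ show that

$$e_{n+1}(x)\leqslant e_n(x)\leqslant e_0(x)=2\tag{4.5}$$

**Lemma 4.3.** For every $x\in T$,

$$Z_x\lesssim\sum_{n=0}^m\kappa^ne_n(x)\lesssim\kappa^m\asymp Z\tag{4.6}$$

*Proof.* The number $Z_x$ is the total weight of the continuations of $x$. The empty continuation contributes 1. For any other continuation, let $n$ be the largest index in $[0,m]$ such that it leaves $\Delta_n(x)$, and cut it at its first exit from that cell. The first pieces have total weight at most $e_n(x)$.

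The second piece consists of some number $i\geqslant0$ of crossings of cells of order $n$, followed by a walk from a port of one such cell. For given $i$ and a given first piece, the total weight is at most $(2B_n)^iA_n$. If $n<m$, the continuation stays in $\Delta_{n+1}(x)$, so $i\leqslant2$. If $n=m$, then $2B_n\leqslant4/5$. In both cases the sum over $i$ is $\lesssim A_n\asymp\kappa^n$.

This proves the first inequality, and (4.5) gives the second. Conversely, $Z\geqslant A_m/\beta$. ∎

In particular, (2.3) holds and $Z\asymp L^\gamma$. So $\beta_c$ is indeed the critical point, and $\langle N\rangle\asymp L$ by Lemma 2.1.

**Lemma 4.4.** $Y\lesssim(\kappa\Lambda)^m$.

*Proof.* Fix $x$, and let $\omega$ be a random SAW with law $\pi(\,\cdot\mid T_x)$. Definition (2.4) can be written as

$$Y(x)=E\sum_{x\preccurlyeq y\preccurlyeq\omega}Z_y\tag{4.7}$$

The terms $y=x$ and $y=\omega$ contribute $\lesssim\kappa^m$.

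Call a cell of order at most $m$ *clean* if it is visited by $\omega$, is not visited by $x$, and does not contain the endpoint of $\omega$. The walk $\omega$ crosses a clean cell exactly once. Let $\mathcal D$ be the family of maximal clean cells. Every remaining $y$ in (4.7) ends in a clean cell of order 0, and hence in exactly one member of $\mathcal D$. We estimate first the contribution of one member, and then the number of members.

*The contribution of one cell.* Fix a cell $D$ of order $k\leqslant m$, and a cell $D'\subset D$ of order $n\leqslant k$. Condition on $D\in\mathcal D$, on $D'$ being visited, and on the edges of $\omega$ that do not lie inside $D'$. Replacing the crossing of $D'$ by any other crossing between the same ports preserves these conditions. So this crossing has law $\operatorname{wt}/B_n$.

If $y$ ends in $D'$, its part in $D'$ is an initial segment $\eta$ of the crossing. Number the ports so that the crossing runs from 1 to 2. Then a given $\eta$ occurs with probability $\operatorname{wt}(\eta)u(\eta)/B_n$. The conditional mean of the sum of $e_n(y)$, over those $y$ that end in $D'$, is therefore

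$$\frac1{B_n}\sum_\eta\operatorname{wt}(\eta)\,u(\eta)\,[u(\eta)+v(\eta)]=\frac{U_n+V_n}{B_n}\lesssim\Lambda^n$$

There are $3^{k-n}$ choices of $D'$. For $n>k$ we use $e_n(y)\leqslant e_k(y)$ instead. By (4.6), and since $\kappa\Lambda>3$,

$$E\Big[\sum_{y\text{ ending in }D}Z_y\ \Big|\ D\in\mathcal D\Big]\lesssim\sum_{n=0}^k3^{k-n}(\kappa\Lambda)^n+\Lambda^k\sum_{n=k+1}^m\kappa^n\lesssim\Lambda^k\kappa^m\tag{4.8}$$

*Cells of order $k<m$.* Let $D\in\mathcal D$ have order $k<m$, and let $\hat D$ be the cell of order $k+1$ containing it. We claim that $\hat D$ contains the endpoint of $x$ or of $\omega$. Otherwise $x$ visits $\hat D$, because $\hat D$ is not clean. Then both $x$ and its continuation cross $\hat D$, which would require four ports. This proves the claim, so $\mathcal D$ has at most six members of order $k$.

*Cells of order $m$.* Let $H$ be the number of clean cells of order $m$. If $H\geqslant1$, the continuation leaves $\Delta_m(x)$. The next cell of order $m$ that it enters must be unvisited by $x$, since otherwise it would be trapped there.

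Let $e'$ be the total weight of the pieces, up to the first exit from $\Delta_m(x)$, that lead into such an unvisited cell. If $e'=0$, then $H=0$. Otherwise $Z_x\geqslant e'A_m$, while the continuations with $H\geqslant h\geqslant1$ have total weight at most $e'A_m\sum_{i\geqslant h}(2B_m)^i$. Thus $\operatorname{Prob}(H\geqslant h)\leqslant5(4/5)^h$, and $EH\leqslant20$.

Combining these counts with (4.7) and (4.8), we find

$$Y(x)\lesssim\kappa^m\sum_{k=0}^m\Lambda^k\lesssim(\kappa\Lambda)^m$$

uniformly in $x$. ∎

**Lemma 4.5.** $\displaystyle\sum_{|y|\geqslant2\langle N\rangle}\pi(y)Z_y^2\gtrsim(\kappa\Lambda)^m$.

*Proof.* Let $\ell$ be the number of sites in a random crossing of order $m$, with law $\operatorname{wt}/B_m$. As a function of $\beta$, $B_m$ is the $m$th iterate of $\beta\mapsto\beta^2+\beta^3$. Hence

$$E(\beta+\beta^2)^\ell=\frac{B_m(\beta^2+\beta^3)}{B_m(\beta)}=\frac{B_{m+1}}{B_m}=B_m+B_m^2\leqslant\frac{14}{25}$$

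Also $\beta+\beta^2\geqslant(1-1/L)^2$. Choose $\delta>0$ such that $(1-1/L)^{2\delta L}\geqslant4/5$ for large $L$. Then $\operatorname{Prob}(\ell\leqslant\delta L)\leqslant7/10$. So the *long* crossings, those with $\ell>\delta L$, have total weight at least $3B_m/10\geqslant3/50$.

Fix an integer $q$, independent of $\beta$, such that $q\delta L\geqslant2\langle N\rangle$. Choose a chain of $q+2$ distinct cells of order $m$, with consecutive cells adjacent and the first cell containing the corner. Consider the walks $y$ that make long crossings of the first $q$ cells and then follow an arbitrary walk $\eta$ in the next cell. They satisfy $|y|\geqslant2\langle N\rangle$.

Number the ports of that cell so that $y$ enters by port 1 and port 2 leads to the last cell of the chain. The last cell is unvisited, so $Z_y\geqslant u(\eta)A_m$. These walks therefore contribute at least

$$Z^{-1}(3/50)^q\,U_mA_m^2\asymp(\kappa\Lambda)^m$$

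to the sum. ∎

*Completion of the Proof of Theorem 4.1.* The static assertions were established after Lemma 4.3. Proposition 2.2 and Lemma 4.4 bound $\tau$ from above. Lemmas 2.1, 2.3, and 4.5 bound $\tau_{{\rm int},N}$ from below. Together they give

$$(\kappa\Lambda)^m\lesssim\tau_{{\rm int},N}\leqslant\tau\leqslant4MY\lesssim(\kappa\Lambda)^m$$

Finally, $(\kappa\Lambda)^m=\lambda^{mz}\asymp L^z\asymp\langle N\rangle^z$. ∎
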